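\documentclass{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\par\bgroup{\it Proof.}}{~~$\bullet$\egroup\par\medskip}

\def\Same{\hbox{\sf same}}
\def\X{\mathbb{X}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{\mathcal{T}}
\def\Cl{\mathcal{C}}
\def\Ex{\mathcal{E}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\OR}{OR}

\begin{document}

\title{On the Cubic Rate at which Similarity Determines\\ the Bayes Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With two classes, the probability that two samples share a class determines
the Bayes classifier up to the names of the classes. With more classes it does
not, and the known remedies need either conditions on the posterior or
comparisons within groups whose size grows with the number of classes.

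This paper shows that neither is needed for nearly optimal classification.
Same/different judgments within groups of $k$ samples determine a classifier
whose error is within $k^{-3+o(1)}$ of the Bayes error, for every feature
space, every distribution, and every number of classes. The exponent $3$ is
optimal, and any posterior that reproduces the judgments attains it.

The paper also finds the optimal exponents for reconstructing the posterior.
Class probabilities are determined to within $k^{-2+o(1)}$, and groups of size
$c^{1/3+o(1)}$ are necessary and sufficient for determining a posterior over
$c$ classes to within a small constant in total variation.

Finally, the main tool, a dimension-free polynomial approximation theorem for
finite sets, is applied to discrimination tasks and to multitask learning.
\end{abstract}

\section{Introduction}

Deciding whether objects belong together is often easier than naming their
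classes, and many methods in vision, crowdsourcing and weakly supervised
learning are trained on such decisions \cite{MahHeb,Gomes,Hsu,Aggregate}. For
pairs, what they can learn is the Bayesian similarity $P(\Same|x,x')$.
Breuel \cite{Breuel} asked whether this function determines the posterior
$P(\omega|x)$ and permits Bayes-optimal classification. He proved that it does
for two classes, up to their names. The two-class case is also treated in
\cite{ZhangYan,Bao}.

For $c>2$ classes, Breuel sketched an argument based on counting equations.
Its conclusion does not hold, because a rotation of the posterior can leave
all pairwise similarities unchanged. This ambiguity is familiar from
nonnegative matrix factorization \cite{Huang}.

There have been two ways of removing the ambiguity. The first restricts the
problem. Pairs suffice if each class has an unambiguous sample, or if the
posteriors are ``sufficiently scattered'' \cite{Nguyen}. Triples from a common
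class suffice if the class conditional distributions are linearly independent
\cite{Allman,VS}. The second uses large groups. An arbitrary mixture of $c$
distributions is determined by groups of $2c-1$ samples from a common
component \cite{RSS,VS}. For approximate recovery to within $\epsilon$, Li et
al.\ \cite{LRSS} use groups of size $O(1/\epsilon)$ in one dimension and
$\tilde O(r^{11}/\epsilon^{10})$ when the components span $r$ dimensions.

This paper considers groups of a fixed size $k$ and places no restriction on
the problem. Its main result (Theorems~\ref{lower} and~\ref{main}) is that the
smallest excess over the Bayes error that can be guaranteed from
same/different information lies between
\[
\frac{2}{9(k+1)^3}\qquad\hbox{and}\qquad \frac{C_\gamma}{k^{3-\gamma}}
\]
for every $\gamma>0$, where $C_\gamma$ depends on $\gamma$ alone. Groups of
size $\epsilon^{-1/3+o(1)}$ are therefore necessary and sufficient for excess
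error $\epsilon$, however many classes there are and however much they overlap.
The paper also gives the optimal exponents for reconstructing the posterior, a
finite-sample guarantee, and reconstruction results for the discrimination and
hierarchical settings of \cite{Breuel}.

We compare moments by means of polynomial approximation, as is done in
\cite{LRSS,KV,Musco}. The multivariate Jackson theorems used for this purpose
lose a factor polynomial in the dimension \cite{LRSS,Musco}, and our dimension
is unbounded. Lemma~\ref{finite} replaces that loss by an arbitrarily small
power of the number of points involved.

\section{Bayesian Similarity of Higher Order}

A classification problem consists of a probability space $(\X,\mu)$ of feature
vectors and a measurable posterior $p_i(x)=P(\omega=i|x)$, $1\le i\le c$.
Classes may be empty. When comparing two posteriors, or a classifier and a
posterior, we can thus pad them to the same $c$.

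\begin{Definition}
The {\em similarity up to order $k$} of $p$ consists of the functions
\[
s^p_j(x_1,\ldots,x_j)=P(\Same|x_1,\ldots,x_j)
=\sum_{i=1}^c p_i(x_1)\cdots p_i(x_j),\qquad 1\le j\le k.
\]
The {\em excess error} of a classifier $D:\X\to\{1,\ldots,c\}$ is
\[
\Ex(D,p)=\E\max_i p_i(x)-\max_\pi \E\, p_{\pi(D(x))}(x),
\]
where $x\sim\mu$ and $\pi$ ranges over the permutations of the class labels.
\end{Definition}

These functions carry all the same/different information in a group of $k$
independently labeled samples. Indeed, the probability that the labels are
constant on each block of a given partition is a product of values of the
$s^p_j$. Inclusion-exclusion then gives the distribution of the whole pattern
of equalities.

Let us first see what this information leaves undetermined. Take $k\ge2$ and
$c=k+1$, let $x$ be a uniformly distributed angle, and put
\begin{equation}\label{circle}
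p_i(x)=\frac{1+\cos(x-2\pi i/c)}{c},\qquad q_i(x)=p_i(x-\pi/c).
\end{equation}
For $j\le k$, the product $\prod_{l\le j}(1+\cos(x_l-\theta))$ is a
trigonometric polynomial in $\theta$ of degree less than $c$. Its sum over $c$
equally spaced angles does not depend on where they start. Hence $p$ and $q$
have the same similarity up to order $k$. Any other shift would do as well, so
for three classes there can be a continuum of posteriors with the same
pairwise similarity.

\begin{Theorem}\label{lower}
For the posteriors in Equation~\ref{circle}, possibly padded with empty
classes, every classifier $D$ has $\Ex(D,p)+\Ex(D,q)\ge 4/(9(k+1)^3)$.
\end{Theorem}

\begin{Proof}
Write $c=k+1$. The peaks of the $p_i$ and $q_j$ alternate and cut the circle
into $2c$ arcs. Each arc has its own pair $(i,j)$ of optimal labels. On the
middle third of an arc, a wrong label for either problem costs at least
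\[
\frac1c\Big(\cos\frac{2\pi}{3c}-\cos\frac{4\pi}{3c}\Big)
=\frac2c\sin\frac{\pi}{c}\sin\frac{\pi}{3c}\ge\frac{8}{3c^3}.
\]
Once a permutation has been chosen for each problem, the pairs of labels
produced by $D$ form a matching. This contains at most $c$ of the $2c$ optimal
pairs. On at least $c$ arcs, therefore, every point gets a wrong label for one
of the problems. Their middle thirds have probability at least $1/6$.
\end{Proof}

The example also limits reconstruction of the posterior. Each $p_i-q_j$ is a
sinusoid of amplitude at least $2/c^2$, and $p_i,q_j\le2/c$. So, for all $i,j$,
\begin{equation}\label{circle2}
\E|p_i-q_j|\ge (k+1)^{-2},\qquad
\E|\sqrt{p_i}-\sqrt{q_j}|\ge \tfrac13(k+1)^{-3/2},
\end{equation}
and the same holds if $q_j$ is replaced by an empty class. The next three
sections show that this example has the worst possible exponents.

Throughout, $\chi:\R\to[0,1]$ is a fixed $C^\infty$ function that is $0$ on
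$(-\infty,0]$ and $1$ on $[1,\infty)$. The {\em size} of a polynomial is the
sum of the absolute values of its coefficients. We always take $0<\gamma<1$
and $A\ge1$. Implied constants, and the meaning of ``large'', may depend on
$\gamma$, $A$ and orders of differentiation, but never on the classification
problem.

\section{Single-Point Case}

Similarity tells us the sum over all classes of any polynomial of low degree
in the class probabilities, provided it has no constant term. We therefore ask
how finely polynomials can resolve the probabilities at one point $x$. The
resolution is much better than on the whole unit interval, because only a few
of the probabilities can be large.

Let $K$ be large, $\kappa=K^{-3}$ and $\kappa\le v^*\le1$. We measure
resolution on $[0,v^*]$ with the scale
\begin{equation}\label{scale}
h(v)=K^2v+\Big(\sqrt{1+K^3v}-1\Big)
+\Big(\sqrt{1+K^3v^*}-\sqrt{1+K^3(v^*-v)}\Big).
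\end{equation}
Each of the three terms is increasing and vanishes at $0$. On $[0,v^*]$ we
have $h\le3K^2$ and $h'\le2K^3$.

The next proof uses almost analytic extensions, as in the Helffer--Sj\"ostrand
formula \cite{Davies}. It removes outliers by zeros and treats the remaining
values with a Chebyshev polynomial, as in the analysis of conjugate gradients
\cite{AL}.

\begin{Lemma}\label{single}
Let $K$ be large, $d=\lceil K^{1+2\gamma}\rceil$, and let $V\subset[0,v^*]$ be
a finite set whose elements sum to at most $2$. Let $f(v)$ be one of
\[
\chi(\pm h(v)-\theta)\ \ (\theta\in\R),\qquad h(v)/K^7,\qquad \chi(h(v)-1)/v,
\]
the last being $0$ at $v=0$. Then some real polynomial of degree at most $2d$
and size $K^{O(d)}$ is within $K^{-A}$ of $f$ on $V$.
\end{Lemma}

\begin{Proof}
Put $J=[-\kappa/2,v^*+\kappa/2]$ and
\[
\delta(v)=\kappa+\min(|v|,|v^*-v|),\qquad
\ell(v)=\min\big(K^{-2},\sqrt{\kappa\delta(v)}\big).
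\]
Then $\kappa\le\ell\le\delta$, and $\ell$ is $1$-Lipschitz. On $J$, both
$\kappa+v$ and $\kappa+v^*-v$ are at least $\delta/3$. Hence
$h^{(j)}=O(\kappa^{-1/2}\delta^{1/2-j})=O(\ell^{-j})$ for $j\ge1$. Where
$h\ge1$ we have $v\ge\kappa/2$, and so $v\ge\ell/3$. In all three cases it
follows that
\begin{equation}\label{deriv}
f^{(j)}=O(K^3\ell^{-j})\qquad(j\ge0).
\end{equation}
Multiply $f$ by $\chi(1+2v/\kappa)\,\chi(1+2(v^*-v)/\kappa)$. This leaves it
unchanged on $V$ and makes it a smooth function supported in $J$.
Equation~\ref{deriv} still holds, as $\ell\le3\kappa/2$ on
$J\setminus[0,v^*]$.

For $\zeta=\xi+\ii y$ and a fixed integer $t>(A+6)/\gamma$, define
\[
\tilde f(\zeta)=\chi\Big(2-\frac{|y|}{\ell(\xi)}\Big)
\sum_{j=0}^t f^{(j)}(\xi)\frac{(\ii y)^j}{j!}.
\]
The operator $\bar\partial=\frac12(\partial_\xi+\ii\partial_y)$ takes the sum
to $f^{(t+1)}(\xi)(\ii y)^t/(2\,t!)$. The first factor has gradient
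$O(1/\ell)$, supported where $\ell\le|y|\le2\ell$. Thus
$\bar\partial\tilde f=O(K^6(|y|/\ell)^t)$. Since $\tilde f$ is Lipschitz with
compact support, the Cauchy--Pompeiu formula gives
\begin{equation}\label{cp}
f(v)=-\frac1\pi\iint\frac{\bar\partial\tilde f(\zeta)}{\zeta-v}\,d\xi\,dy.
\end{equation}
The region $|y|<K^{-\gamma}\ell(\xi)$ contributes $O(K^{6-\gamma t})$, and we
discard it. On the rest of the support,
$K^{-4}\le K^{-\gamma}\ell\le|y|\le2\ell$ and $|\zeta|\le2$. For each such
$\zeta$ we will choose one of two polynomials $P$, of degree at most $2d$ and
size $K^{O(d)}$, so that
\begin{equation}\label{ratio}
|P(\zeta)|\ge K^{-O(d)},\qquad
\max_{v\in V}|P(v)/P(\zeta)|=O(e^{-K^\gamma/20}).
\end{equation}
In Equation~\ref{cp}, replace $1/(\zeta-v)$ by
$(1-P(v)/P(\zeta))/(\zeta-v)$, which is a polynomial in $v$ of size
$K^{O(d)}$. On $V$ this changes the integral by $O(K^{10}e^{-K^\gamma/20})$.
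Taking real parts then proves the lemma.

If $|\zeta|\ge2/K$, take $P(v)=v^d\prod_{u\in V,\,u>1/K}(v-u)$. The product has
at most $2K$ factors. We have $|P|\le K^{-d}$ on $V$ and
$|P(\zeta)|\ge(2/K)^dK^{-8K}$, which gives Equation~\ref{ratio}.

If $|\zeta|<2/K$, put $\tau=8/K$ and $\Pi(v)=\prod_{u\in V,\,u>\tau}(1-v/u)$.
This product has $m\le K/4$ factors. The series $1/\Pi=\sum_j a_jv^j$ has
nonnegative coefficients, and $\sum_j a_j(\tau/2)^j\le2^m$. Let
\[
Q(v)=\Pi(v)\sum_{j\le2m}a_jv^j .
\]
Then $Q$ vanishes on $V\cap(\tau,1]$ and $0\le Q\le1$ on $[0,\tau]$. Because
$|\zeta|\le\tau/4$,
\[
|1-Q(\zeta)|\le(5/4)^m\,2^{-2m-1}\,2^m\le\tfrac12 .
\]
Let $b=\min(v^*,\tau)\ge\kappa$ and $P(v)=Q(v)\,T_d(2v/b-1)$, where $T_d$ is
the Chebyshev polynomial. The degree and size are as required, and $|P|\le1$
on $V$.

Write $2\zeta/b-1=\cosh(\alpha+\ii\beta)$ with $\alpha>0$. Then
$2|y|/b=\sinh\alpha\,|\sin\beta|$ and
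$|\sin\beta|\le|\sinh(\alpha+\ii\beta)|=2\sqrt{|\zeta||\zeta-b|}/b$. Both
$|\zeta|$ and $|\zeta-b|$ are at most $10/K$. The smaller is at most
$\delta(\xi)+|y|\le3\delta$; when $b<v^*$, this holds because
$\delta(\xi)=\kappa+|\xi|$. Also $\delta\le3/K$, so
$\ell\ge\sqrt{\kappa\delta/3}$. Altogether,
\[
\sinh\alpha\ge\frac{|y|}{\sqrt{|\zeta||\zeta-b|}}
\ge\frac{K^{-\gamma}\sqrt{\kappa\delta/3}}{\sqrt{30\delta/K}}
\ge\frac{K^{-1-\gamma}}{10}.
\]
Therefore $|P(\zeta)|\ge\frac12\sinh(d\alpha)\ge\frac12\sinh(K^\gamma/20)$,
which again gives Equation~\ref{ratio}.
\end{Proof}

\section{Many-Point Case}

Knowing the unordered probabilities at each point does not give a classifier.
We need one permutation of the classes that works across points. For this we
regard a class as a vector with one coordinate for each of $N$ points, and
approximate functions of that vector which are smooth in the maximum norm.

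For a $C^t$ function $F$ on the cube $[0,n]^N$, let
\[
\|F\|_{t,\lambda}=\max_{0\le j\le t}\ \sup_{z,\ \|v\|_\infty\le1}
\lambda^j\,|\partial_v^jF(z)|,
\]
where $\partial_v$ is the directional derivative. This quantity increases with
$t$ and $\lambda$, and
$\|FG\|_{t,\lambda}\le2^t\|F\|_{t,\lambda}\|G\|_{t,\lambda}$. For functions
$f_i$ with values in $[0,1]$, define
\[
\OR(f_1,\ldots,f_m)=\chi\big(f_1^{t+1}+\cdots+f_m^{t+1}\big).
\]
This is $1$ where some $f_i$ is $1$ and $0$ where all are $0$. Its value at a
point does not change if we omit arguments that vanish there.

\begin{Lemma}\label{or}
If $\|f_i\|_{t,\lambda}=O(1)$ for all $i$, then
$\|\OR(f_1,\ldots,f_m)\|_{t,\lambda'}=O(1)$ for
$\lambda'=\lambda m^{-1/(t+1)}$, uniformly in $m$ and $N$.
\end{Lemma}

\begin{Proof}
Let $u=\sum_if_i^{t+1}$. Where $u\ge1$, the derivatives of $\chi(u)$ vanish.
Where $u<1$, the chain rule and H\"older's inequality give, for $1\le j\le t$,
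\[
|\partial_v^ju|=O\Big(\lambda^{-j}\sum_{l=1}^j\sum_if_i^{t+1-l}\Big)
=O\big(\lambda^{-j}m^{j/(t+1)}\big).
\]
Now apply the chain rule to $\chi(u)$.
\end{Proof}

Our approximations will be soft decision trees that examine one coordinate at
a time. A {\em query} is a function of the form $z_l/n$ or
$\chi(\pm z_l-\theta)$. Let $\T_0$ be the constants in $[-1,1]$, and let
$\T_{r+1}$ be the convex hull of the functions
\[
\varphi g_1+(1-\varphi)g_0,\qquad \varphi\hbox{ a query},\quad g_0,g_1\in\T_r .
\]
These sets are convex and symmetric, they increase with $r$, and their members
are bounded by $1$. For real $r$ we round down.

Trees are easily turned into polynomials. Suppose each $z_l$ is a function of a
variable $v_l$. Suppose also that, on some set of vectors $v$, every query
$\varphi$ is within $\eta$ of a polynomial $\tilde\varphi(v)$ of degree at most
$d$ and size at most $B$. On that set, every $g\in\T_r$ is then approximated by
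a polynomial $\tilde g$ with
\begin{equation}\label{subst}
|g-\tilde g|\le(1+2\eta)^r-1,\qquad \deg\tilde g\le dr,\qquad
\hbox{size}(\tilde g)\le(1+2B)^r .
\end{equation}
To see this, take
$\tilde g=\tilde g_0+\tilde\varphi(\tilde g_1-\tilde g_0)$. The errors at
successive depths satisfy $e_{r+1}\le e_r+2\eta(1+e_r)$, and convex
combinations preserve all three bounds.

The following lemma is the main tool. Like Indyk's nearest neighbor structure
for the maximum norm \cite{Indyk}, it starts from a dichotomy: either some
coordinate splits the points well, or every coordinate has few outliers.

\begin{Lemma}\label{finite}
Given $\gamma$ and $A$, there are integers $t,W$ such that the following holds
for all large $n$ and all $N\le n$. If $\Omega\subset[0,n]^N$ has at most $n$
points and $\|F\|_{t,n^\gamma}\le1$, then some $g\in n^W\T_r$ with
$r\le n^\gamma$ is within $n^{-A}$ of $F$ on $\Omega$.
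\end{Lemma}

\begin{Proof}
Fix an integer $e_0>2/\gamma$, and put $M=n^{\gamma/2}$ and
$L=n^{\gamma/e_0}$. We prove the following for $e=0,\ldots,e_0$.

\begin{quote}
$H(e)$: For every $A$ there are $t,W$ such that, for large $n$, whenever
$1\le|\Omega|<M^e$ and $\|F\|_{t,L^e}\le1$, some
$g\in n^W\T_{W+M\ln|\Omega|}$ is within $n^{-A}$ of $F$ on $\Omega$.
\end{quote}

The lemma follows from $H(e_0)$, and $H(0)$ is vacuous. Assume $H(e-1)$ and fix
$A$. Choose an integer $s\ge(A+2)e_0/\gamma$, so that $L^{-s}\le n^{-A-2}$. Let
$t',W'$ be given by $H(e-1)$ for the exponent $A+s+3$. Put $t=\max(s,t')$ and
$W=W'+2s+3$. With these fixed, we use induction on $|\Omega|$.

Let $\bar z$ be a coordinatewise median of $\Omega$. Let $y_1,\ldots,y_{2N}$ be
the functions $\pm(z_l-\bar z_l)$, and let
$\Omega_i=\{z\in\Omega:y_i(z)>1\}$.

Suppose first that $|\Omega_i|\ge|\Omega|/M$ for some $i$. The query
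$\varphi=\chi(y_i)$ is $1$ on $\Omega_i$ and $0$ on at least half of $\Omega$.
The sets $\Omega\cap\{\varphi>0\}$ and $\Omega\cap\{\varphi<1\}$ are thus
nonempty and have at most $(1-1/M)|\Omega|$ points each. Passing to either
lowers $M\ln|\Omega|$ by at least $1$. Take approximations $g_1$ and $g_0$ of
$F$ on them. Then $\varphi g_1+(1-\varphi)g_0$ is as required.

Suppose now that $|\Omega_i|<|\Omega|/M<M^{e-1}$ for all $i$. This includes the
case $|\Omega|=1$. Put $w=L^{e-1}(2n)^{1/(t+1)}$ and
\[
f_i=\chi((y_i-2)/w),\qquad U_i=\OR(f_1,\ldots,f_i),\qquad U_0=0 .
\]
By Lemma~\ref{or}, $\|U_i\|_{t,L^{e-1}}=O(1)$. Let $P$ be the Taylor polynomial
of $F$ at $\bar z$ of degree $s-1$, and write
\begin{equation}\label{split}
F=P+(F-P)(1-U_{2N})+\sum_{i=1}^{2N}F_i,\qquad F_i=(F-P)(U_i-U_{i-1}).
\end{equation}

By polarization, for $j\le t$ the $j$th derivative of $F$ has norm
$O(L^{-ej})$ as a multilinear form on $\ell_\infty^N$. Hence
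$\|P\|_{t,L^e}=O(n^s)$. As a polynomial in the queries $z_l/n$, $P$ has size
$O((2nN)^{s-1})\le n^{2s}$, so $P\in n^{2s}\T_s$.

The second term of Equation~\ref{split} vanishes unless
$\|z-\bar z\|_\infty\le2+w\le3w$. By Taylor's theorem, its absolute value is at
most $(3w/L^e)^s\le3^s\,2n\,L^{-s}=O(n^{-A-1})$.

For the remaining terms, $\|F_i\|_{t,L^{e-1}}=O(n^s)\le n^{s+1}$. By $H(e-1)$,
some $g_i\in n^{W'+s+1}\T_{W'+M\ln|\Omega|}$ is within $n^{-A-2}$ of $F_i$ on
$\Omega_i$; take $g_i=0$ if $\Omega_i$ is empty. The query
$\psi_i=\chi(y_i-1)$ vanishes on $\Omega\setminus\Omega_i$. It is $1$ wherever
$F_i\neq0$, since there $f_i>0$. So $\psi_ig_i$ is within $n^{-A-2}$ of $F_i$
on all of $\Omega$.

The function $g=P+\sum_i\psi_ig_i$ therefore has error $O(n^{-A-1})\le n^{-A}$.
It belongs to $n^W\T_{W+M\ln|\Omega|}$ by the choice of $W$.
\end{Proof}

\section{Relationship between $P(\Same|x_1,\ldots,x_k)$ and $P(\omega|x)$}

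Lemma~\ref{finite} depends on the number of points in $\Omega$, which for us
are classes. However, only $O(K^3)$ classes have probability of order $K^{-3}$
or more at any given $x$. We apply the lemma to such sets of classes and
combine the results by a matching argument. This gives the main theorem.

\begin{Theorem}\label{main}
Given $\gamma$ and $A$, there is a constant $C$ with the following property.
Let $p,q$ be posteriors on any $(\X,\mu)$, with any number $c$ of classes, and
suppose that $|s_j^p-s_j^q|\le e^{-k}$ on $\X^j$ for all $j\le k$. Then there is
one permutation $\pi$ such that, for all $x$ outside a set of probability at
most $Ck^{-A}$ and for all $i$,
\begin{align}
|p_{\pi(i)}(x)-q_i(x)|&\le Ck^{-2+\gamma},\label{ma}\\
\Big|\sqrt{p_{\pi(i)}(x)}-\sqrt{q_i(x)}\Big|&\le Ck^{-3/2+\gamma},\label{mb}\\
\max_jp_j(x)-p_{\pi(i)}(x)&\le Ck^{-3+\gamma}
\quad\hbox{if }q_i(x)=\max_jq_j(x).\label{mc}
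\end{align}
If $c\le k^A$, the exceptional set can be taken to be empty. For all $c$, the
classifier $D_q(x)=\arg\max_iq_i(x)$ satisfies
$\Ex(D_q,p)\le C_\gamma k^{-3+\gamma}$.
\end{Theorem}

\begin{Proof}
We may assume that $k$ is large, and it suffices to prove the bounds with a
fixed multiple of $\gamma$ in place of $\gamma$. Put
\[
K=k^{1/(1+4\gamma)},\qquad \Lambda=K^{2\gamma},\qquad n=K^7.
\]
Let $\Cl$ be the disjoint union of the classes of $p$ and of $q$, and write
$a(x)$ for the probability of the class $a$ at $x$. For a function $F$ on
$\Cl$, let $\sigma(F)$ be its sum over the classes of $p$ minus its sum over
the classes of $q$. If $R(a)$ is a polynomial of degree less than $k$ in
finitely many values of $a$, the hypothesis gives
\begin{equation}\label{moment}
\big|\sigma\big(a\mapsto a(x)R(a)\big)\big|\le e^{-k}\,\hbox{size}(R).
\end{equation}

For each $x$, let $h_x$ be the scale of Equation~\ref{scale} with
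$v^*=\max(\kappa,\max_aa(x))$, and put $z_x(a)=h_x(a(x))\in[0,n]$. Since
$\sum_aa(x)=2$ and $h_x'\le2K^3$, at most $4K^3$ classes have $z_x>1$. Call $a$
and $b$ {\em neighbors} if $|z_x(a)-z_x(b)|\le\Lambda$ for all $x$. Call $a$
{\em prominent} if $z_{x_a}(a)>3\Lambda$ at some point $x_a$, which we fix.

{\em Step 1: test functions.}
For prominent $a$, let $\Omega_a=\{b\in\Cl:z_{x_a}(b)>1\}$. Let $X_a$ consist of
$x_a$ and, for each $b\in\Omega_a$ that is not a neighbor of $a$, one point
witnessing this. Both sets have at most $4K^3$ elements. Fix $A'\ge1$. Let
$t,W$ be given by Lemma~\ref{finite} for $\gamma/7$ and $A'$, with $t$ increased
if necessary so that $t\ge14/\gamma$. Define
\begin{equation}\label{bump}
B_a(z)=1-\OR\Big(\chi\big(\pm(z_x-z_x(a))/\Lambda\big):x\in X_a\Big),
\end{equation}
where both signs are included, and write $B_a(b)$ for $B_a(z(b))$. Then
$B_a(a)=1$. Also $B_a(b)=0$ unless $b$ is a neighbor of $a$. For
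$b\in\Omega_a$ the witness shows this, and for other $b$ the point $x_a$ does.

Let $S=\{a_1,\ldots,a_m\}$ be a set of prominent classes of $p$, and let
$\Gamma(S)$ be the set of their neighbors among the classes of $q$. Put
\[
F_i=\OR(B_{a_1},\ldots,B_{a_i})-\OR(B_{a_1},\ldots,B_{a_{i-1}}).
\]
The sum of the $F_i$ takes values in $[0,1]$. It is $1$ on $S$ and vanishes on
the classes of $q$ outside $\Gamma(S)$. Hence
\begin{equation}\label{defect}
|S|-|\Gamma(S)|\le\sum_{i=1}^m\sigma(F_i).
\end{equation}

{\em Step 2: each term is small.}
Fix $i$, and write $a=a_i$ and $x=x_a$. If $B_a(b)=0$, then $F_i(b)=0$. If both
$B_a(b)$ and $B_{a_j}(b)$ are positive, then $z_x(a_j)\ge z_x(a)-2\Lambda>1$, so
$a_j\in\Omega_a$. We may therefore delete from $F_i$ all arguments with
$a_j\notin\Omega_a$ without changing its values on $\Cl$.

After this deletion, $F_i$ depends on at most $16K^6\le n$ coordinates. Since
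$\Lambda n^{-2/(t+1)}\ge K^\gamma$, two applications of Lemma~\ref{or} give
$\|F_i\|_{t,K^\gamma}\le C_1=O(1)$. By Lemma~\ref{finite}, there is
$g\in\T_r$ with $r\le K^\gamma$ such that $C_1n^Wg$ is within $C_1n^{-A'}$ of
$F_i$ on $\Omega_a$. The function $\psi=\chi(z_x-1)$ vanishes on
$\Cl\setminus\Omega_a$ and is $1$ wherever $F_i\ne0$. Thus
\[
\sigma(F_i)=C_1n^W\sigma(\psi g)+O(K^3n^{-A'}).
\]

Now $\psi(b)=b(x)f(b(x))$, where $f(v)=\chi(h_x(v)-1)/v\le2K^3$. Apply
Lemma~\ref{single}, with accuracy $\eta=n^{-W-A'}$, to $f$ and to the queries in
$g$. At each point $x'$, the set $V$ is $\{b(x'):b\in\Cl\}$. By
Equation~\ref{subst}, $fg$ is within $O(K^4\eta)$, on all of $\Cl$, of a
polynomial $R$ in the class probabilities with
\[
\deg R=O(K^{1+3\gamma})<k,\qquad
\hbox{size}(R)\le\exp O(K^{1+3\gamma}\ln K)\le e^{k/2}.
\]
Equation~\ref{moment} and $\sum_bb(x)=2$ give
$|\sigma(\psi g)|\le e^{-k/2}+O(K^4\eta)$. Hence $\sigma(F_i)=O(K^4n^{-A'})$.
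Choosing $A'$ large enough in terms of $A$, we obtain from
Equation~\ref{defect}
\begin{equation}\label{hall}
|\Gamma(S)|\ge(1-\rho)|S|,\qquad \rho=k^{-A-3}.
\end{equation}
The same holds with $p$ and $q$ exchanged.

{\em Step 3: matching the classes.}
Give each class the weight $\mu\{x:z_x(a)>3\Lambda\}$. The weights sum to at
most $4K^3$. Consider the bipartite graph of neighbors. Insert the prominent
classes of $p$ in order of decreasing weight, and maintain a maximum matching
by augmenting paths. Covered classes stay covered. By Equation~\ref{hall} and
the deficiency form of Hall's theorem \cite{LP}, at most $\rho m$ of the first
$m$ classes are missed, for every $m$. Summation by parts shows that the missed
weight is at most $4K^3\rho$.

Do the same for $q$. In a bipartite graph, if a set of vertices on one side and
a set on the other can each be covered by a matching, then one matching covers
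both (the Mendelsohn--Dulmage theorem \cite{LP}). Take such a matching and
extend it arbitrarily to a permutation $\pi$.

Call $x$ exceptional if a class missed by the matching has $z_x>3\Lambda$. This
has probability at most $8K^3\rho\le8k^{-A}$. If $c\le k^A$, then $\rho c<1$, so
no prominent class is missed and no point is exceptional. At a point that is not
exceptional, any two classes paired by $\pi$ satisfy
\[
|z_x(a)-z_x(b)|\le3\Lambda,
\]
because either they are neighbors or both values lie in $[0,3\Lambda]$.

{\em Step 4: the three bounds.}
The three terms of $h_x$ are increasing, so each differs by at most $3\Lambda$
between paired classes. The first gives $|a(x)-b(x)|\le3\Lambda K^{-2}$, which
is Equation~\ref{ma}. The second gives
$|\sqrt{a(x)}-\sqrt{b(x)}|\le(3\Lambda+1)K^{-3/2}$, which is Equation~\ref{mb}.

Equation~\ref{mc} is trivial if $v^*=\kappa$. Otherwise, let
$u(a)=\sqrt{1+K^3(v^*-a(x))}$. Some class has $u=1$, so by the third term some
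class of $q$ has $u\le1+3\Lambda$. The same is then true of every most probable
class $i$ of $q$. Its partner has $u\le1+6\Lambda$, so
$v^*-p_{\pi(i)}(x)\le49\Lambda^2K^{-3}$. This proves Equation~\ref{mc}. Taking
$A=3$ and integrating bounds $\Ex(D_q,p)$.
\end{Proof}

So the following procedure attains the exponent of Theorem~\ref{lower}: find any
posterior that reproduces the similarity up to order $k$, and classify with it.
The number of classes need not be known. Labeled examples are needed only if we
want names for the resulting decision regions.

The procedure can also be trained on samples. Draw a group of $k$ independent
samples, and record the feature vectors together with the bits $y_j$ that say
whether the first $j$ samples share a class. Give a model $q$ the loss
$\sum_{j\le k}(y_j-s_j^q(x_1,\ldots,x_j))^2$. Its expected loss exceeds that of
$p$ by
\[
\Delta(q)=\sum_{j\le k}\|s_j^q-s_j^p\|^2_{L^2(\mu^j)}.
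\]

\begin{Theorem}\label{sample}
Let $k\ge2$. If $\Delta(q)\le(15ck^3)^{-k}$, then
$\Ex(D_q,p)=O(k^{-3+\gamma})$. In particular, let $p$ belong to a finite family
$\mathcal F$ of posteriors with $c$ classes. Then this bound holds, with
probability at least $1-\delta$, for a minimizer over $\mathcal F$ of the
empirical loss on at least $2k^2(15ck^3)^{2k}\ln(2|\mathcal F|/\delta)$
independent groups.
\end{Theorem}

\begin{Proof}
Let $(\phi_l)$ be an orthonormal basis of the span of the $p_i$ and $q_i$ in
$L^2(\mu)$, and let $w_x=\sum_l\phi_l(x)\phi_l$. Then $\E\|w_x\|^2\le2c$, and
for almost every $x$, each of the $2c$ functions satisfies
$a(x)=\langle a,w_x\rangle$. Let $\X_0$ be the set of such $x$ with
$\|w_x\|^2\le2ck^3$. It has probability at least $1-k^{-3}$. On $\X_0^j$,
\[
|s_j^q-s_j^p|=|\langle s_j^q-s_j^p,\,w_{x_1}\otimes\cdots\otimes w_{x_j}\rangle|
\le(2ck^3)^{k/2}\sqrt{\Delta(q)}\le e^{-k}.
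\]
Apply Theorem~\ref{main} to $\mu$ conditioned on $\X_0$. For the second
statement, the loss lies in $[0,k]$. With $m$ groups, Hoeffding's inequality and
a union bound give $\Delta(q)^2\le2k^2\ln(2|\mathcal F|/\delta)/m$ with
probability at least $1-\delta$.
\end{Proof}

\section{Many-Class Case}

To reconstruct the whole posterior in total variation, we must also account for
the many classes of very small probability. Here the number of classes does
matter, but only through its cube root. Write
\[
d_1(p,q)=\min_\pi\E\sum_i|p_{\pi(i)}(x)-q_i(x)|.
\]

\begin{Theorem}\label{tv}
Posteriors with $c$ classes and the same similarity up to order $k$ satisfy
$d_1(p,q)=O(\sqrt{c/k^{3-\gamma}})$. Conversely, there is an absolute constant
$c_0>0$ such that, for $k$ large in terms of $\gamma$ and every $c>k$, some such
pair has $d_1(p,q)\ge c_0\min(1,\sqrt{c/k^{3+\gamma}})$.
\end{Theorem}

\begin{Proof}
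The upper bound follows from Equation~\ref{mb}, used with $\gamma/2$ and $A=3$,
since $\sum_i(\sqrt{p_i}+\sqrt{q_i})\le2\sqrt c$. For $c\le k^{1+\gamma}$, the
lower bound follows from Equation~\ref{circle2}, which gives $d_1\ge1/(k+1)$.
For larger $c$ we construct posteriors that do not depend on $x$. The implied
constants below are absolute once $k$ is large.

Fix a Schwartz function $g\ge0$ with $g(0)=1$ whose Fourier transform
$\int g(y)e^{-\ii y\xi}dy$ is supported in $[-2,2]$. Put
$G=\sum_{l\in\mathbb Z}g(l)$. By Poisson summation,
\begin{equation}\label{poisson}
\sum_{l\in\mathbb Z}(-1)^lg(l)e^{\ii l\xi}=0\qquad(|\xi|\le1).
\end{equation}
Let $n=k^{1+\gamma/2}$, $m=\lfloor\min(c/(2G),nk^2)\rfloor$ and
$u=\lceil k\sqrt{n/m}\rceil$. Then $n=o(m)$ and $u\le2k\sqrt{n/m}=o(k)$.

Form two multisets of angles. Place $\lfloor mg(l)\rfloor$ copies of
$\theta_l=(2u+l)/k$ in $\Theta$ if $l$ is even and in $\Theta'$ if $l$ is odd.
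Since $m\le k^4$ and $g$ decays rapidly, only $|l|\le k^{\gamma/4}$ occurs, and
the rounding errors sum to $O(k^{\gamma/4})$. By Equation~\ref{poisson}, adding
$O(k^{\gamma/4})$ copies of the angle $0$ to one multiset makes their
cardinalities equal, and then
\[
b_j=\sum_{\theta\in\Theta'}e^{\ii j\theta}-\sum_{\theta\in\Theta}e^{\ii j\theta}
=O(k^{\gamma/4})\qquad(1\le j\le k).
\]

We cancel these differences with the classical construction of self-inversive
polynomials. Let $R=\lceil k^{\gamma/3}\rceil$, so that
$\sum_j|b_j|/(jR)\le1/2$. Let $H(w)$ be the Taylor polynomial of degree $k$ of
$\exp(-\sum_jb_jw^j/(jR))$. On the closed unit disc, $|H-1|\le e^{1/2}-1<1$.
Consider
\[
Z(w)=H(w)+w^{2k+1}\,\overline{H(1/\bar w)} .
\]
The ratio of the second term to the first is analytic in the disc, vanishes at
$0$, and has modulus $1$ on the circle. So $Z$ has no zeros inside the circle,
and by symmetry none outside. Thus
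$Z(w)=\prod_{l=1}^{2k+1}(1-e^{\ii\phi_l}w)$ with real $\phi_l$. Since $Z$ and $H$
agree up to degree $k$, taking logarithms gives
$\sum_le^{\ii j\phi_l}=b_j/R$ for $1\le j\le k$.

Add $R$ copies of each $\phi_l$ to $\Theta$, and $R$ copies of $2k+1$ equally
spaced angles to $\Theta'$. Every trigonometric polynomial of degree at most $k$
now has the same sum over both. In total we have added at most $n$ angles to
each multiset, so each has at most $mG+n\le c$ elements. The common sum of
$1-\cos\theta$ is $S=O(n+mu^2/k^2)=O(n)$. Let $p$ and $q$ have the entries
$(1-\cos\theta)/S$ for $\theta$ in $\Theta$ and $\Theta'$, respectively, padded
with zeros. Their similarities agree up to order $k$.

For every odd $l$ that occurs,
\[
|\cos\theta_l-\cos\theta_0|\ge\frac{2\,|l(4u+l)|}{\pi^2k^2}
\ge\frac{4u}{\pi^2k^2},
\]
and the last bound also holds for $1-\cos\theta_0$. Under any permutation, at
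least $m-n\ge m/2$ of the $m$ entries that come from $\theta_0$ are paired with
an entry from an odd $l$ or with a zero. Hence
$d_1(p,q)\ge2mu/(\pi^2k^2S)$. This is at least a constant times
$\sqrt{m/n}/k$, which proves the claim.
\end{Proof}

\section{Discrimination Tasks and Batched Hierarchical Problems}

The two other settings of \cite{Breuel} involve a hidden parameter $\theta$
with an arbitrary prior. Lemma~\ref{finite} applies to both through the
following statement about moments.

\begin{Theorem}\label{mix}
Given $\gamma$ and $A$, there is a constant $C$ with the following property.
Let $\alpha$ and $\beta$ be probability distributions, each supported on at most
$m$ functions from an arbitrary set to $[0,1]$. Suppose that
$a(x_1)\cdots a(x_j)$ has the same mean under both, for all $j\le k$ and all
$x_1,\ldots,x_j$. Then $a\sim\alpha$ and $b\sim\beta$ can be coupled so that
$\sup_x|a(x)-b(x)|\le m^\gamma/k$ with probability at least $1-Cm^{-A}$.
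\end{Theorem}

\begin{Proof}
If $k\ge2m$, each function in the two supports is isolated from the others by a
product of fewer than $2m$ affine factors, and so $\alpha=\beta$. We may
therefore assume that $m^\gamma<k<2m$ and that $m$ is large.

Call $a$ and $b$ neighbors if $\sup|a-b|\le m^\gamma/k$. For each pair from the
two supports that are not neighbors, choose a witnessing point. There are at
most $n=m^2$ such points. Use them all in Equation~\ref{bump}, with
$z_x(a)=km^{-\gamma/2}a(x)$ and $\Lambda=m^{\gamma/2}$. For a subset $S$ of the
support of $\alpha$, let $F=\OR(B_a:a\in S)$. For large fixed $t$,
Lemma~\ref{or} gives $\|F\|_{t,m^{\gamma/4}}=O(1)$. By Lemma~\ref{finite}, on
both supports $F$ is within $O(m^{-A})$ of a member of $O(n^W)\T_r$ with
$r\le m^{\gamma/4}$.

Jackson's theorem \cite{Rivlin} approximates a function on $[0,1]$ whose $j$th
derivative is bounded by $B$ to within $O(Bd^{-j})$ by a polynomial of degree
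$d>j$. With $d=\lfloor km^{-\gamma/4}\rfloor$, every query is thus within
$O(m^{-j\gamma/4})$ of a polynomial in $a(x)$, for any fixed $j$. By
Equation~\ref{subst}, on both supports $F$ is within $O(m^{-A})$ of a polynomial
of degree at most $k$. Hence
\[
\alpha(S)\le\E_\alpha F\le\E_\beta F+Cm^{-A}\le\beta(\Gamma(S))+Cm^{-A},
\]
where $\Gamma(S)$ is the set of neighbors of $S$. By the max-flow min-cut
theorem, mass at least $1-Cm^{-A}$ can be transported between neighbors. Couple
the remaining mass arbitrarily.
\end{Proof}

In a discrimination task, $\theta$ is one of at most $m$ objects, and views of
it are drawn from $P(x|\theta)$. Apply Theorem~\ref{mix} to the functions
$U\mapsto P(x\in U|\theta)$ on measurable sets $U$. The distribution of $k$
views of a common object then determines the prior over view distributions to
within $O(m^\gamma/k)$, in the transportation distance based on total variation.
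The one-dimensional rate $1/k$ of \cite{LRSS} therefore holds in every
dimension, up to the factor $m^\gamma$. For $k<2m-1$, a rate better than $1/k$
is impossible \cite{RSS}.

In a batched hierarchical problem, $\theta$ is a task with its own posterior
$p^\theta$, and all samples of a batch come from one task. Assume that the
feature vectors are independent of the task. Breuel \cite{Breuel} argues that
pairs do not allow reconstruction in hierarchical problems. Batches much smaller
than the number of tasks do allow it approximately, whatever the number of
classes.

\begin{Theorem}
Given $\gamma$ and $\epsilon>0$, there is a constant $C$ with the following
property. Suppose that two such problems, each with at most $m$ tasks, give the
same distribution of equality patterns for every batch of
$\lceil Cm^\gamma\rceil$ feature vectors. Then their tasks $p^\theta$ and
$q^{\theta'}$ can be coupled so that
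$\Ex(D_{q^{\theta'}},p^\theta)\le\epsilon$ with probability at least
$1-\epsilon$.
\end{Theorem}

\begin{Proof}
Choose $k_0$ so that Theorem~\ref{main} at order $k_0$ gives excess error at
most $\epsilon$. By enlarging $m$ and $C$, we may assume that the failure
probability in Theorem~\ref{mix} is at most $\epsilon$. Put
$k=\lceil e^{k_0}m^\gamma\rceil$.

Regard the similarity of a task up to order $k_0$ as one function on the
disjoint union of $\X,\ldots,\X^{k_0}$. The mean over tasks of a product of at
most $k$ of its values is the probability that the labels are constant within
each of several disjoint groups in a batch of size $kk_0$. These means therefore
agree for the two problems. Theorem~\ref{mix} couples the tasks so that, with
probability at least $1-\epsilon$, their similarities differ by at most
$e^{-k_0}$. Now apply Theorem~\ref{main}.
\end{Proof}

\section{Discussion}

The exact equivalence between pairwise similarity and the posterior is special
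to two classes. We have seen that an approximate equivalence holds for all
classification problems once similarity is measured within groups. The groups
can be far smaller than the number of classes, and no class needs an unambiguous
prototype.

The exponent $3$ has a simple interpretation. Probabilities well above $1/k$ are
so few at any point that polynomials of degree $k$ can isolate them. The others
lie in an interval of length about $1/k$. Polynomials resolve a fraction $1/k$
of an interval in its interior and a fraction $1/k^2$ at its ends. Reconstructing
the posterior involves the interior, while classification involves only the
upper end.

Three questions remain open. The upper and lower bounds differ by a factor
$k^{o(1)}$, and our constants are too large to say much about small $k$. The
results concern information, and we have not given an efficient algorithm for
fitting $q$. Finally, the sample size in Theorem~\ref{sample} is polynomial in
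$c$ for fixed accuracy but grows at least exponentially in $k$, and we do not
know the best tradeoff between the size of the groups and their number. An
exponentially small tolerance is unavoidable in Theorem~\ref{main} itself, since
the posteriors of Equation~\ref{circle} have similarities that differ by at most
$(2/c)^{c-1}$ at every order.

\end{document}
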